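# Uncertainty sets for doubly-stochastic mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval models with many labels and diverse users can be trained by *doubly-stochastic mining* (S²M), which keeps the hardest sampled labels of each example, and then the hardest examples of each minibatch. Either step alone approximates a worst-case expectation. The two steps interact, however, since an example may look hard only because it drew hard labels. In this paper, we identify the worst-case expectation that S²M minimises. Its expected loss is within a factor of 10 of an explicit linear program, for all nonnegative losses, all sample sizes, and any number of shared pools of negatives. When one label is mined per example, the sharp factor is $(1-1/e)^{-2}$. With enough pools, we also obtain an asymptotically exact entropic formula. It shows that S²M tracks the worst subpopulation of mass $\alpha$ precisely when the number of mined labels is large compared to $\log(1/\alpha)$.

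## 1 Introduction

A retrieval model is trained to score the correct label of each query above all others. When labels are too numerous to enumerate, *stochastic negative mining* (SNM) samples a few and trains on the hardest (Reddi et al., 2019). When queries come from heterogeneous subpopulations, one can likewise train on the hardest examples in a minibatch (Fan et al., 2017; Kawaguchi and Lu, 2020). Rawat et al. (2020) combined these steps into S²M. They motivated it through the *conditional value-at-risk* (CVaR), which is the loss of the worst subpopulation of a given mass.

The combination has an effect that neither step has alone. Examples are ranked *after* their labels are sampled, so mining examples also mines label samples. Lemma 1 of Rawat et al. (2020), which expresses the expected loss as two nested order-weighted averages, overlooks this effect. We shall see that no formula of that form is correct, even up to a constant factor. We therefore ask: *against which changes in the distribution of examples and labels does S²M actually train?*

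We answer this for S²M and for its variants in which groups of examples share a pool of negative labels. Our contributions are:

(i) we give an explicit uncertainty set whose worst-case loss matches the expected S²M loss up to a universal constant (Theorem 2), and find the sharp constant for hardest-negative mining (Proposition 3).

(ii) we show that with shared negatives, the constraints on large *tuples* of labels are essential. If $k$ labels are mined, stopping at tuples of size $r$ loses a factor $\Theta(k/r)$ (Proposition 4).

(iii) we show that with enough pools, tuples can be replaced by one tilted label distribution per example (Theorem 6). This determines when S²M approximates the worst subpopulation loss (Proposition 7).

In more detail, any rule that selects from a random minibatch obeys certain caps on how often it can output a given example and tuple of labels. We prove that, up to a constant, these caps are the *only* restrictions. They are versions of the *spread* condition from probabilistic combinatorics. Our proof builds on a quadratic identity of Li (2026), which we use to control two families of caps at once: one from sampling examples, and one from sharing labels.

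Negative mining has been interpreted as distributionally robust optimisation before (Shi et al., 2023; Wu et al., 2023). Those works keep the example distribution fixed, so the interaction studied here does not arise.

## 2 Background and notation

We recall S²M and the CVaR. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $m,\ n$ | number of examples per minibatch, labels per pool |
| $k',\ k$ | number of mined examples, mined labels |
| $\alpha,\ \beta$ | $k'/m$ and $k/n$ |
| $G$ | number of independent pools |
| $P,\ U$ | example distribution, label sampler |
| $L_G,\ L_{\rm sub}$ | expected S²M loss, worst subpopulation loss |

*Table 1: Glossary.*

### 2.1 Doubly-stochastic mining

Let $P$ and $U$ be distributions with full support on finite sets $\mathcal X$ of labelled examples and $\mathcal Y$ of labels. A model enters only through its *pair loss* $a:\mathcal X\times\mathcal Y\to\mathbb R_+$. For a scorer $f$, a margin loss $\phi$, and an example $x$ with true label $y_x$, the usual choice is $a(x,y)=\phi(f_{y_x}(x))+\phi(-f_y(x))$, with the second term omitted when $y=y_x$. We assume only that $a\ge0$.

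Given a *pool* $W=(y_1,\dots,y_n)$, the SNM loss of $x$ is
$$g(x,W)=\mathrm{avg}_{\mathrm{top}(k)}\{a(x,y_j)\}_{j\in[n]}.$$
Let $G$ divide $m$. Draw $m$ examples i.i.d. from $P$, split them into $G$ equal groups, and give each group an independent pool with law $U^n$. Writing $W(i)$ for the pool of example $i$, the expected S²M loss is
$$L_G(a)=\mathbb E\big[\mathrm{avg}_{\mathrm{top}(k')}\{g(x_i,W(i))\}_{i\in[m]}\big].$$
Rawat et al. (2020) use $G=m$, while $G=1$ shares all negatives. They also sample labels without replacement; Theorem 2 covers this version too.

### 2.2 Conditional value-at-risk

For a random variable $Z\ge0$ under a law $\mathbb P$, we have the standard representations (see Rockafellar and Uryasev, 2000)
$$\mathrm{CVaR}_\alpha(Z)=\max_{Q\le \mathbb P/\alpha}\mathbb E_QZ=\min_{s\ge0}\Big\{s+\frac{\mathbb E[Z-s]_+}{\alpha}\Big\}=\int_0^\infty\min\Big\{1,\frac{\mathbb P(Z>u)}{\alpha}\Big\}du. \tag{1}$$
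A distribution $Q\le\mathbb P/\alpha$ is a *subpopulation of mass $\alpha$*. The top-$k$ average of $n$ numbers is the CVaR of their empirical distribution at level $\beta$.

The quantity that S²M is designed to control is
$$L_{\rm sub}(a)=\mathrm{CVaR}_\alpha(\bar\ell(x)),\qquad \bar\ell(x)=\mathbb E_W\,g(x,W).$$

### 2.3 Order-weighted averages do not suffice

An *order-weighted average* (OWA) applies fixed nonnegative weights to the sorted entries of a vector. A *double OWA* applies one OWA to each row $a(x,\cdot)$, and another to the results.

Lemma 1 of Rawat et al. (2020) states that $L_m$ is a double OWA. Its proof moves the expectation over labels inside the outer OWA. That function is convex, so this step gives only a lower bound on $L_m$. No other choice of weights repairs the identity.

**Proposition 1.** *Let $k=k'=1$, with $P$ uniform on $m$ examples and $U$ uniform on $mn$ labels. If a double OWA $O$ satisfies $O(a)/c\le L_m(a)\le O(a)$ for all $a$, then $c\ge(1-1/e)\sqrt m$.*

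A correct description must therefore treat examples and labels jointly.

## 3 The uncertainty set of S²M

We now give such a description, valid for every number of pools.

### 3.1 Caps on tuples of labels

Write $(n)_t=n(n-1)\cdots(n-t+1)$ and $\beta_t=(k)_t/(n)_t$, so that $\beta_0=1$ and $\beta_1=\beta$. Let $\sigma$ be a law of $(x,y_1,\dots,y_k)$ that is exchangeable in the labels, and denote its marginals by the same letter. Call $\sigma$ *admissible* if, for all $t=0,\dots,k$,
$$\sigma(x,y_1,\dots,y_t)\le\frac{1}{\alpha\beta_t}\,P(x)\prod_{j\le t}U(y_j), \tag{2}$$
$$\sigma(y_1,\dots,y_t)\le\frac{G}{\beta_t}\prod_{j\le t}U(y_j). \tag{3}$$
Cap (2) says that an example together with $t$ of its labels forms a subpopulation of mass $\alpha\beta_t$. Cap (3) says that these labels must occur together in one of only $G$ pools. Define
$$D_G(a)=\max_{\sigma\text{ admissible}}\mathbb E_\sigma\,a(x,y_1).$$

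**Theorem 2.** *For all $P,U,m,k',n,k,G$ and all $a\ge0$,*
$$\tfrac1{10}\,D_G(a)\le L_G(a)\le D_G(a).$$
*If pools are instead drawn uniformly without replacement, the same holds with $\frac1{25}$ in place of $\frac1{10}$, upon replacing $\prod_{j\le t}U(y_j)$ in (2) and (3) by the uniform law on $t$-tuples of distinct labels.*

Thus, over any model class, a minimiser of the expected S²M loss minimises $D_G$ up to a factor of 10.

The upper bound is a counting argument. The lower bound is less apparent, because a tuple drawn from an admissible law need not fit inside any typical pool. We show instead that its loss can be charged to *two* pools that cover it between them.

### 3.2 Special cases

Three regimes are instructive.

(a) When $G=1$, no label receives more than $1/\beta$ times its sampling probability, however aggressively examples are mined.

(b) When $G\ge1/\alpha$, cap (3) follows from (2), and $D_G$ no longer depends on $G$. A label can now be upweighted by as much as $1/(\alpha\beta)$.

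(c) When $k=1$, $D_G$ is a capacitated transport problem with constraints
$$\sigma(x)\le P(x)/\alpha,\qquad \sigma(y)\le GnU(y),\qquad \sigma(x,y)\le nP(x)U(y)/\alpha .$$

Case (c) is hardest-negative mining. Here a different argument gives the optimal constant.

**Proposition 3.** *If $k=1$, then $(1-1/e)^2D_G(a)\le L_G(a)\le D_G(a)$. The constant $(1-1/e)^2$ cannot be increased.*

For $G=k'=1$, this determines the expected maximum of a random submatrix of any nonnegative matrix within a factor of $2.51$.

### 3.3 Necessity of the higher-order caps

The objective of $D_G$ involves a single label, so one might hope to discard the caps on large tuples. The price of doing so is as follows.

**Proposition 4.** *Let $1\le r\le k$.*

*(a) If $\sigma$ obeys (2) and (3) for $t\le r$, then $\mathbb E_\sigma a(x,y_1)\le(10k/r)\,L_G(a)$.*

*(b) For any $n>k$, $G$ and $\varepsilon>0$, there are $P,U,a$ such that, for all sufficiently small $\alpha$, we have $L_G(a)\le r/k+\varepsilon$, while $\mathbb E_\sigma a(x,y_1)=1$ for some $\sigma$ obeying (2) for all $t$ and (3) for $t\le r$.*

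## 4 Analysis of S²M with many pools

We next show that the uncertainty set simplifies once (3) is redundant. Our analysis has three steps:

(i) we compare $L_G$ to a CVaR taken jointly over examples and pools;

(ii) we express this CVaR through tilts of the label sampler;

(iii) we use the result to compare $L_G$ with $L_{\rm sub}$.

### 4.1 Warm-up: how many pools are needed?

Let $C(a)=\mathrm{CVaR}_\alpha(g(x,W))$ for $(x,W)\sim P\times U^n$.

**Lemma 5.** *We have $0.468\min\{1,\alpha G\}\,C(a)\le L_G(a)\le C(a)$. If $a\le1$, then also $L_G(a)\ge C(a)-\frac1{2\sqrt{\alpha G}}$.*

Thus about $1/\alpha$ pools reproduce the loss of $m$ pools up to a constant, with $k'$ times fewer sampled labels. Substantially fewer pools do not. To see this, let $a(x,y)=\mathbf 1[y=y_0]$ with $U(y_0)=\varepsilon\to0$. To first order, $y_0$ appears once with probability $Gn\varepsilon$, and then gives loss $1/k$ to $m/G$ examples. Hence
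$$L_G(a)=\min\{G,1/\alpha\}\cdot\varepsilon/\beta+O(\varepsilon^2).$$
By contrast, $L_{\rm sub}(a)=\varepsilon/\beta+O(\varepsilon^2)$.

### 4.2 From tuples to tilted samplers

For a label distribution $R$, let $V_R(x)$ be the CVaR at level $\beta$ of $a(x,y)$ under $y\sim R$. Assign to $R$ the cost
$$I(R)=\max\Big\{\log\max_y\frac{R(y)}{U(y)},\ n\,\mathrm{KL}(R\|U)\Big\}.$$
Maximising over distributions $q$ on $\mathcal X$ and $R_x$ on $\mathcal Y$, define
$$H(a)=\max\Big\{\sum_xq(x)V_{R_x}(x)\ :\ q(x)\le\frac{P(x)}{\alpha}\,e^{-I(R_x)}\ \text{ for all }x\Big\}. \tag{4}$$
Fixing $R_x=U$ would give a CVaR over examples of a CVaR over labels. In (4), the adversary may also tilt the label sampler of an example, and pays with a lower cap on that example's weight.

**Theorem 6.** *If $G\ge1/\alpha$, then for all $a\ge0$,*
$$\tfrac1{45}H(a)\le L_G(a)\le H(a).$$
*If moreover $a\le1$, then*
$$L_G(a)\ge H(a)-\delta,\qquad\text{where }\ \delta=\frac6{\sqrt k}+\frac1{2\sqrt{\alpha G}}.$$

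For independent negatives, $\alpha G=k'$. Formula (4) is then exact in the limit $k,k'\to\infty$, *uniformly* in $\alpha$, $\beta$, $P$, $U$ and $a\le1$.

### 4.3 When does S²M track the worst subpopulation?

The adversary in (4) has an average budget of at most $\log(1/\alpha)$ for tilting. Its effect depends on how this compares with $k$.

**Proposition 7.** *Let $G\ge1/\alpha$ and $\kappa=\log(1/\alpha)/k$. For all $a\le1$,*
$$-\delta\le L_G(a)-L_{\rm sub}(a)\le2\sqrt\kappa+\delta .$$
*Conversely, for every $n\ge k$ there are $U$ and $a\le1$ with $L_G(a)-L_{\rm sub}(a)\ge\frac12\min\{1,\sqrt\kappa\}-\delta$.*

As $k,\alpha G\to\infty$, the worst-case discrepancy therefore vanishes if and only if $\log(1/\alpha)=o(k)$. Sampling more labels does not help; one must *keep* more of them.

The discrepancy also affects which model is learned. Both objectives agree on constant losses. In the converse example, S²M thus prefers any constant loss just below $L_G(a)$ to $a$ itself, although its worst subpopulation loss is larger by nearly the whole gap.

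### 4.4 Relation to existing work

For one level of mining, the expected loss is an OWA (Reddi et al., 2019; Kawaguchi and Lu, 2020), and Levy et al. (2020) bound its distance to the CVaR. Lemma 5 is a grouped version of such bounds. Shi et al. (2023) and Wu et al. (2023) derive uncertainty sets over negatives alone. Jiang et al. (2021) impose transport constraints on negative sampling by design, whereas in §3.2 they arise from sharing a pool. To our knowledge, no two-sided characterisation of joint mining was previously known.

Caps of the form (3) define spread measures (Talagrand, 2010; Frankston et al., 2021). With one pool and $\alpha\to0$, $L_G$ is the expected supremum of a positive process, of the kind studied by Park and Pham (2024). Li (2026) proved that every $p$-spread random set can be coupled to lie in the union of two $p$-biased random sets. For Bernoulli sampling, this gives that limiting case of Theorem 2, with the better constant 2.

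Our identity (8) is Li's kernel identity written on a general product space. It has roots in Friedgut (2008); see also Park and Talagrand (2026). What is new in Theorem 2 is that the two families of caps are *jointly* sufficient. Applying a coupling theorem to each family separately would give two unrelated couplings.

Order-of-magnitude estimates for two-index arrays are classical for U-statistics (Klass and Nowicki, 1997); the point of Proposition 3 is the sharp constant. For a single example and $k=n$, Theorem 6 concerns the upper tail of an i.i.d. sum. That case is close to Latała (1997), Hitczenko and Montgomery-Smith (2001), and the entropic value-at-risk of Ahmadi-Javid (2012). Our proof uses the classical tools of truncation and exponential tilting.

## 5 Conclusion and future work

We identified the uncertainty set implicit in S²M, and showed how it depends on the number of pools and of mined labels. The results concern the expected loss, rather than the dynamics of training. We do not claim that the constants 10 and 45 are optimal, and they are most informative when $\alpha$ is small. It would be of interest to decide whether $(1-1/e)^2$ is the right constant for every $k$, and to treat pools built from the minibatch's own positive labels.

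## A Proofs

We first record a tail formula. For $u\ge0$, let $N_u$ count the minibatch examples whose SNM loss exceeds $u$. By (1),
$$L_G=\int_0^\infty F(u)\,du,\qquad F(u)=\mathbb E\min\{1,N_u/k'\}. \tag{5}$$
For $W\sim U^n$, put $p_u(W)=P\{x:g(x,W)>u\}$ and $Z_u=p_u(W)/(\alpha G)$. We have $\min\{1,N_u/k'\}\ge1-(1-1/k')^{N_u}$. The groups are independent, and so are the examples given the pools. Hence
$$F(u)\ge1-\Big(\mathbb E\big(1-p_u(W)/k'\big)^{m/G}\Big)^G\ge1-\big(\mathbb Ee^{-Z_u}\big)^G\ge1-\exp\big(-G\,\mathbb E[1-e^{-Z_u}]\big). \tag{6}$$

### Proof of Proposition 1

Consider the indicators $a$ of rectangles $A\times B$, where each side is a single point or the whole set. A double OWA of such an indicator is a function of $|A|$ times a function of $|B|$. Thus
$$O(\text{one},\text{all})\,O(\text{all},\text{one})=O(\text{one},\text{one})\,O(\text{all},\text{all}).$$
On the other hand, $L_m$ is the probability that one of the $mn$ scored pairs lies in $A\times B$. It is at least $1-1/e$ for each rectangle on the left. For those on the right, it is at most $1/m$ (by a union bound) and $1$, respectively. Therefore $(1-1/e)^2\le c^2/m$. The same estimates hold for sampling without replacement. ∎

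### Proof of Theorem 2

**Upper bound.** Choose one of the $k'$ mined examples uniformly, and call it $x$. Let $W$ be its pool, and list its $k$ mined labels in random order. The resulting law $\sigma$ satisfies $\mathbb E_\sigma a(x,y_1)=L_G$.

Each of the $m$ examples is chosen with conditional probability at most $1/k'$, so the law of $(x,W)$ is at most $(P\times U^n)/\alpha$. Since $W$ is one of $G$ pools, its law is at most $GU^n$.

Given $(x,W)$, the probability that the list starts with a specified $t$-tuple is at most $1/(k)_t$ times the number of ordered occurrences of that tuple at distinct positions of $W$. Under $U^n$, this number has mean $(n)_t\prod_{j\le t}U(y_j)$. This proves (2) and (3).

**Lower bound.** Suppose $\sigma$ obeys (2) and (3) for $t\le r$, where $1\le r\le k$. We show that
$$L_G\ge0.11\,(r/k)\,\mathbb E_\sigma a(x,y_1).$$
The theorem is the case $r=k$.

*Step 1: placing the labels.* Draw $(x,y_1,\dots,y_k)\sim\sigma$. Place $y_1,\dots,y_r$ in $[n]$ by an independent, uniformly random injection. Let $J$ be the set of occupied positions, and $z_j$ the label at $j\in J$. Put
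$$A=\frac1k\sum_{j\in J}a(x,z_j),\qquad\text{so that}\qquad \mathbb EA=\frac rk\,\mathbb E_\sigma a(x,y_1).$$
A fixed set $T\subseteq[n]$ of size $t\le r$ lies in $J$ with probability $(r)_t/(n)_t\le\beta_t$, and larger sets never do. Given $T\subseteq J$, the pair $(x,z_T)$ is distributed as $(x,y_1,\dots,y_t)$. Hence, for all $T$ and all nonnegative functions $h,h'$,
$$\mathbb E\big[\mathbf 1_{T\subseteq J}\,h(x,z_T)\big]\le\tfrac1\alpha\,\mathbb E_{P\times U^T}h,\qquad \mathbb E\big[\mathbf 1_{T\subseteq J}\,h'(z_T)\big]\le G\,\mathbb E_{U^T}h'. \tag{7}$$

*Step 2: covering by two pools.* The Hoeffding components of a function $f:\mathcal Y^n\to\mathbb R$ are
$$f_T(z_T)=\int f\ d\Big[\bigotimes_{j\in T}(\delta_{z_j}-U)\otimes\bigotimes_{j\notin T}U\Big],$$
where $\delta_z$ is a point mass. They are linear in $f$ and orthogonal under $U^n$, with $\sum_T\mathbb Ef_T^2=\mathbb Ef^2$.

Fix $(x,J,z)$. Define a signed product measure $\xi$ on pairs of pools $(W,W')$. At positions $j\notin J$, its factor is $U\otimes U$. At positions $j\in J$, its factor is
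$$U\otimes U-(\delta_{z_j}-U)\otimes(\delta_{z_j}-U)=\delta_{z_j}\otimes U+U\otimes\delta_{z_j}-\delta_{z_j}\otimes\delta_{z_j}.$$
Expanding the product with the left-hand expression gives
$$\int f(W)f(W')\,d\xi=\sum_{T\subseteq J}(-1)^{|T|}f_T(z_T)^2. \tag{8}$$
The right-hand expression shows that, on the support of $\xi$, each $z_j$ occurs at position $j$ of $W$ or of $W'$. As $a\ge0$ and $|J|\le k$, this implies $A\le g(x,W)+g(x,W')$.

Suppose now that $A>2u$, and that $f$ vanishes wherever $g(x,\cdot)>u$. Then the integral in (8) is zero, so $f_\emptyset^2\le\sum_{\emptyset\ne T\subseteq J}f_T(z_T)^2$. Consequently,
$$\sum_{T\subseteq J}(1-f)_T(z_T)^2\ge(1-f_\emptyset)^2+f_\emptyset^2\ge\tfrac12. \tag{9}$$

*Step 3: splitting between the two caps.* Define the following functions of $W$:
$$\omega=\frac{Z_u}{1+Z_u},\qquad b^x=(1-\omega)\,\mathbf 1[g(x,W)>u].$$
The function $f=1-\omega-b^x$ vanishes wherever $g(x,\cdot)>u$. By (9),
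$$\mathbf 1[A>2u]\le4\sum_{T\subseteq J}\omega_T(z_T)^2+4\sum_{T\subseteq J}b^x_T(z_T)^2.$$
Since $\omega$ does not depend on $x$, the second inequality in (7) applies to the first sum. The first inequality applies to the second sum. By orthogonality and $p_u=\alpha GZ_u$,
$$\mathbb P(A>2u)\le4G\,\mathbb E\big[\omega^2+(1-\omega)^2Z_u\big]=4G\,\mathbb E\frac{Z_u}{1+Z_u}\le4G\,\mathbb E[1-e^{-Z_u}].$$
Now (6) and concavity give
$$F(u)\ge1-e^{-\mathbb P(A>2u)/4}\ge(1-e^{-1/4})\,\mathbb P(A>2u)\ge0.22\,\mathbb P(A>2u).$$
Integrating over $u$ yields $L_G\ge0.11\,\mathbb EA$.

**Sampling without replacement.** The upper bound is proved in the same way. For the lower bound, let $K=|\mathcal Y|$ and let $U$ be uniform. In Step 1, retain each element of $J$ independently with probability $1/e$. Since $(K)_t\ge(K/e)^t$, the inequalities (7) again hold with respect to $U^T$.

Run Steps 2 and 3 on i.i.d. pools, with $g$ modified so that repeated copies of a label contribute zero. The labels $z_j$ are distinct, so the covering inequality remains valid. Completing the distinct labels of each pool to a uniform $n$-subset can only increase the loss. The resulting constant is $0.11/e>1/25$. ∎

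### Proof of Proposition 3

We need a lemma on random bipartite graphs.

**Lemma 8.** *Let $\rho,\nu$ be positive measures on the two sides of a finite bipartite graph. Let $\mu$ be a measure on its edges, of total mass $w\le1$, with $\mu(x)\le\rho(x)$, $\mu(y)\le\nu(y)$ and $\mu(x,y)\le\rho(x)\nu(y)$. Then independent Poisson samples with intensities $\rho$ and $\nu$ span an edge with probability at least $(1-1/e)^2w$.*

*Proof.* Assume $w>0$. Put $h(x,y)=\mu(x,y)/(\rho(x)\nu(y))\le1$ and $d(y)=\sum_x\rho(x)h(x,y)\le1$. Mark each pair of sampled points independently with probability $h$. A marked pair is an edge, so it suffices to bound the probability of a mark.

Let the $y$-points arrive at rate $\nu$ during the time interval $[0,1]$, and set
$$\Pi_t(x)=\prod_{y\text{ arrived by }t}(1-h(x,y)),\qquad M_t=\sum_x\rho(x)(1-\Pi_t(x)).$$
The probability of no mark is $\mathbb Ee^{-M_1}$. An arrival at $y$ increases $M_t$ by $\sum_x\rho(x)\Pi_t(x)h(x,y)\le d(y)$.

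The function $\psi(s)=\int_0^1e^{-ts}dt=(1-e^{-s})/s$ is decreasing and log-convex. Monotonicity gives
$$-\frac{d}{dt}\mathbb Ee^{-M_t}\ge\sum_{x,y}\mu(x,y)\,\psi(d(y))\,\mathbb E\big[\Pi_t(x)e^{-M_t}\big].$$
Since $M_t$ is at most the sum of $d(y)$ over arrivals, and $e^{-d}\ge1-d$, the Poisson product formula yields
$$\mathbb E\big[\Pi_t(x)e^{-M_t}\big]\ge\mathbb E\prod_{y\text{ arrived by }t}(1-h(x,y))(1-d(y))=e^{-t(w+\eta(x))},$$
where $\eta(x)=\sum_y\nu(y)h(x,y)(1-d(y))$.

Let $\bar d$ be the mean of $d(y)$ under $\mu/w$. Because $\mu(x)\le\rho(x)$, the mean of $\eta(x)$ under $\mu/w$ is at most $\sum_x\rho(x)\eta(x)/w=1-\bar d$. By Jensen's inequality, log-convexity and $w\le1$,
$$-\frac{d}{dt}\mathbb Ee^{-M_t}\ge w\,\psi(\bar d)\,e^{-t(2-\bar d)}.$$
Integrating gives $1-\mathbb Ee^{-M_1}\ge w\,\psi(\bar d)\psi(2-\bar d)\ge w\,\psi(1)^2$. ∎

Now fix an admissible $\sigma$ and a level $u$. Consider the graph with edge set $E=\{(x,y):a(x,y)>u\}$, and put
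$$\rho=P/(\alpha G),\qquad\nu=nU,\qquad\mu=\sigma\mathbf 1_E/G.$$
These measures obey the three caps of Lemma 8.

As $k=1$, the quantity $\mathbb Ee^{-Z_u}$ is the probability that a Poisson($\rho$) sample has no edge to $W$. Condition on that sample and use $(1-p)^n\le e^{-np}$. This shows that replacing $W$ by a Poisson($\nu$) sample can only increase the probability of no edge.

Apply Lemma 8 to $G$ disjoint copies of the graph, whose total edge mass is $\sigma(E)\le1$. With (6), this gives
$$F(u)\ge1-(\mathbb Ee^{-Z_u})^G\ge(1-1/e)^2\sigma(E).$$
Integrating over $u$ proves the lower bound. The upper bound is in Theorem 2.

For sharpness, take $G=k'=1$ and $a=\mathbf 1_{A\times B}$, with $P(A)=1/m$ and $U(B)=1/n$. The law $P\times U$ conditioned on $A\times B$ is admissible, so $D_1=1$. Meanwhile,
$$L_1=\big(1-(1-1/m)^m\big)\big(1-(1-1/n)^n\big)\to(1-1/e)^2\quad\text{as }m,n\to\infty.\qquad∎$$

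### Proof of Proposition 4

Part (a) was shown in the proof of Theorem 2.

For (b), we use a Reed–Solomon code. Let $q$ be a large prime, $U$ uniform on $\mathbb F_q^2$, and $P$ uniform on the polynomials of degree less than $r$. Let $a(x,y)$ indicate that the point $y$ lies on the graph of $x$.

Under $\sigma$, draw $x\sim P$, and then $k$ points on its graph with uniformly random distinct abscissae. Clearly $\mathbb E_\sigma a(x,y_1)=1$, and (2) holds for all $t$ once $\alpha\le q^{-2k}$.

For $1\le t\le r$, the tuple $(y_1,\dots,y_t)$ is uniform over tuples with distinct abscissae. Its density with respect to $U^t$ is thus at most $q^t/(q)_t$, which tends to $1$. Since $\beta_t<1$, cap (3) holds for these $t$ when $q$ is large.

Finally, any $r+1$ given entries of a pool lie on a common graph with probability at most $q^r\cdot q^{-(r+1)}$. Hence $L_G\le r/k+G\binom n{r+1}/q$. ∎

### Proof of Lemma 5

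Let $\bar p=\mathbb Ep_u(W)$, so that $C=\int\min\{1,\bar p/\alpha\}\,du$. Since $\mathbb EN_u/k'=\bar p/\alpha$, Jensen's inequality in (5) gives $L_G\le C$.

Let $\gamma=\min\{1,\alpha G\}$. As $\gamma Z_u\le1$, we have $1-e^{-Z_u}\ge(1-1/e)\gamma Z_u$. By (6) and concavity,
$$F(u)\ge1-e^{-(1-1/e)\gamma\bar p/\alpha}\ge0.468\min\{1,\gamma\bar p/\alpha\}\ge0.468\,\gamma\min\{1,\bar p/\alpha\}.$$

For the additive bound, let $X=N_u/\max\{k',\mathbb EN_u\}$, which has mean $\min\{1,\bar p/\alpha\}$. It is a sum of independent terms in $[0,1/(\alpha G)]$, so its variance is at most $1/(\alpha G)$. Therefore
$$F(u)\ge\mathbb E\min\{\mathbb EX,X\}=\mathbb EX-\tfrac12\mathbb E|X-\mathbb EX|\ge\mathbb EX-\frac1{2\sqrt{\alpha G}}.$$
Integrate over $u\in[0,1]$. ∎

### Proof of Theorem 6

We begin with a reverse Chernoff bound for one example, which we suppress from the notation. The CVaR of $g$ is always taken under $W\sim U^n$.

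**Lemma 9.** *If $0\le a\le B$ and $n\,\mathrm{KL}(R\|U)\le\log(1/\theta)$, then*
$$\sqrt{V_R}\le\sqrt{\mathrm{CVaR}_\theta(g)}+\sqrt{8B/k}.$$

*Proof.* By scaling, assume $B=1$. We first claim that every label distribution $S$ satisfies
$$\mathbb E_{S^n}\big([V_S-g]_+^2\big)\le V_S/k. \tag{10}$$
Let $K_u$ count the pool entries with $a>u$, and put $X_u=K_u/\max\{k,\mathbb EK_u\}$. By (1),
$$V_S=\int_0^1\mathbb EX_u\,du,\qquad g\ge\int_0^1\min\{1,X_u\}\,du.$$
Since $\mathbb EX_u\le1$, we get $[V_S-g]_+\le\int_0^1|X_u-\mathbb EX_u|\,du$. As $K_u$ is binomial, $\mathrm{Var}\,X_u\le\mathbb EX_u/k$. The Minkowski and Cauchy–Schwarz inequalities now give (10).

Let $v=V_R>0$ and $\Delta\in(0,v/2)$. By (1), the map $S\mapsto V_S$ is concave and continuous. Let $S$ minimise $n\,\mathrm{KL}(S\|U)$ subject to $V_S\ge v-\Delta$. The point $R$ is strictly feasible. So there is a multiplier $\lambda\ge0$ such that $S$ maximises $\lambda kV_S-n\,\mathrm{KL}(S\|U)$, with $V_S=v-\Delta$ if $\lambda>0$. Comparing $S$ with $R$ gives
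$$n\,\mathrm{KL}(S\|U)\le\log(1/\theta)-\lambda k\Delta. \tag{11}$$

Suppose $\lambda>0$. The function
$$(S',s)\mapsto\lambda\big(ks+n\,\mathbb E_{S'}[a-s]_+\big)-n\,\mathrm{KL}(S'\|U)$$
is strictly concave in $S'$ and convex in $s\in[0,1]$. It therefore has a saddle point, whose first component must be $S$. For the corresponding $s$,
$$S(y)\propto U(y)\,e^{\lambda[a(y)-s]_+},\qquad n\,\mathbb E_S[a-s]_+\le kV_S\le kv.$$
Thus $\Lambda=\log(dS^n/dU^n)$ has mean $n\,\mathrm{KL}(S\|U)$ and variance at most $\lambda^2kv$ under $S^n$. By (11) and Chebyshev's inequality,
$$S^n\big(\Lambda>\log(1/\theta)\big)\le\frac v{k\Delta^2}.$$
This also holds if $\lambda=0$, since then $S=U$.

Next, $w/(w-v+2\Delta)^2$ is decreasing for $w\ge v-\Delta$. Hence (10) gives
$$S^n(g\le v-2\Delta)\le\frac{V_S}{k(V_S-v+2\Delta)^2}\le\frac v{k\Delta^2}.$$
Changing measure outside these two events,
$$U^n(g>v-2\Delta)\ge\theta\Big(1-\frac{2v}{k\Delta^2}\Big).$$
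Substituting $w=2\Delta$ in the last formula of (1), we conclude that
$$\mathrm{CVaR}_\theta(g)\ge\int_0^v\Big[1-\frac{8v}{kw^2}\Big]_+dw=\Big[\sqrt v-\sqrt{8/k}\Big]_+^2.\qquad∎$$

We turn to the theorem. For a distribution $q\le P/\alpha$, put $\theta_x=\alpha q(x)/P(x)$. Conditioning on $x$ in the first formula of (1) gives the usual decomposition (cf. Pflug and Pichler, 2016)
$$C=\max_{q\le P/\alpha}\ \sum_{x:\,q(x)>0}q(x)\,\mathrm{CVaR}_{\theta_x}(g(x,\cdot)). \tag{12}$$
The constraint in (4) reads $I(R_x)\le\log(1/\theta_x)$. So it suffices to compare, for one example and one $\theta\in(0,1]$,
$$c=\mathrm{CVaR}_\theta(g)\qquad\text{with}\qquad\max\{V_R:I(R)\le\log(1/\theta)\}.$$

**Upper bound.** Let $Q\le U^n/\theta$ attain $c$, and let $R$ be the average of its $n$ marginals. Then $R\le U/\theta$. By convexity and superadditivity of relative entropy with respect to a product measure,
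$$n\,\mathrm{KL}(R\|U)\le\mathrm{KL}(Q\|U^n)\le\log(1/\theta).$$
For each $s$, we have $g\le s+\frac1k\sum_j[a(y_j)-s]_+$. Taking expectations under $Q$ and minimising over $s$ gives $c\le V_R$. Hence $L_G\le C\le H$.

**Additive lower bound.** If $a\le1$, Lemma 9 gives $c\ge V_R-2\sqrt{8/k}\ge V_R-6/\sqrt k$ for every feasible $R$. By (12), $C\ge H-6/\sqrt k$. Now apply Lemma 5.

**Multiplicative lower bound.** Let $\tau$ be a minimising threshold in (1) for the CVaR of $a$ under $U$ at level $\theta/n$. We have $kg\ge\max_ja(y_j)$, and
$$U^n\big(\max_ja(y_j)>u\big)\ge(1-1/e)\min\{1,nU(a>u)\}.$$
The last formula of (1) then gives $kc\ge(1-1/e)\,\mathrm{CVaR}_{\theta/n}(a)$. Hence
$$\frac\tau k+\frac{\mathbb E_U[a-\tau]_+}{\theta\beta}\le1.582\,c.$$
Let $R$ be feasible, and split $a=\min\{a,\tau\}+[a-\tau]_+$. Apply Lemma 9 to the first part and $R\le U/\theta$ to the second:
$$V_R\le\Big(\sqrt c+\sqrt{8\tau/k}\Big)^2+\frac{\mathbb E_U[a-\tau]_+}{\theta\beta}\le\big(1+\sqrt{8\cdot1.582}\big)^2c\le20.8\,c.$$
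Thus $H\le20.8\,C$. By Lemma 5, $L_G\ge0.468\,H/20.8\ge H/45$. ∎

### Proof of Proposition 7

Jensen's inequality gives $C\ge L_{\rm sub}$, so the lower bound follows from Lemma 5.

For the upper bound, we may assume $\kappa\le1$. Take $(q,R)$ feasible in (4), and fix $x$ with $q(x)>0$. Let $s$ be a minimising threshold for $V_U(x)$. Then $h=[a(x,\cdot)-s]_+$ lies in $[0,1]$, and $\mathbb E_Uh\le\beta$. For $\eta\in(0,1]$, the Donsker–Varadhan inequality gives
$$\eta\,\mathbb E_{R_x}h\le\mathrm{KL}(R_x\|U)+\log\mathbb E_Ue^{\eta h}\le\mathrm{KL}(R_x\|U)+(\eta+\eta^2)\,\mathbb E_Uh.$$
Together with (10) for $S=U$, this yields
$$V_{R_x}(x)\le V_U(x)+\eta+\frac{\log(1/\theta_x)}{\eta k}\le\bar\ell(x)+\frac1{\sqrt k}+\eta+\frac{\log(1/\theta_x)}{\eta k}.$$
Now average over $q$. We have $\sum_xq(x)\bar\ell(x)\le L_{\rm sub}$, and
$$\sum_xq(x)\log(1/\theta_x)=\log(1/\alpha)-\mathrm{KL}(q\|P)\le k\kappa.$$
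Optimising over $\eta$ gives $L_G\le H\le L_{\rm sub}+1/\sqrt k+2\sqrt\kappa$.

For the converse, take two labels with $U(y_0)=\beta/2$, and let $a(x,y)=\mathbf 1[y=y_0]$. Then $L_{\rm sub}\le1/2$. Put $\Delta=\frac12\min\{1,\sqrt\kappa\}$ and $R(y_0)=\beta(\frac12+\Delta)$, so that $V_R=\frac12+\Delta$. Bounding relative entropy by the $\chi^2$-divergence,
$$n\,\mathrm{KL}(R\|U)\le\frac{n\beta^2\Delta^2}{(\beta/2)(1-\beta/2)}\le4k\Delta^2\le\log(1/\alpha).$$
Lemma 9 with $\theta=\alpha$, followed by Lemma 5, gives $L_G\ge\frac12+\Delta-\delta$. ∎
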